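# A short convergence proof for a semi-smooth Newton method for elliptic equations with gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence results of Griesse and Kunisch for the Dirichlet problem $\max\{-\Delta u-f,|\nabla u|-g\}=0$ in a smooth bounded domain of dimension $d\ge2$, with $0<f\in C^1$ and $0\le g\in C^2$. The regularized solutions converge in $C^1$ and weakly in $W^{2,p}$, $p<\infty$, up to the boundary. Their limit is the greatest solution, and it is the only solution if $g>0$. For each regularized problem, the semi-smooth Newton method converges locally superlinearly in $W^{2,p}$, $d/2<p<\infty$, without any hypothesis on the active sets.

**Mathematics Subject Classification.** 35J70, 49M15, 65K05.

**Keywords and phrases.** Gradient constraints, regularization, truncation, maximum principle, semi-smooth Newton method.

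## 1. Introduction

This note concerns the gradient constrained problem

$$\max\{-\Delta u-f,\ |\nabla u|-g\}=0\ \text{ a.e. in }\Omega,\qquad u=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.1}$$

in a smooth bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, and its regularization

$$-\Delta u+\gamma\max\{0,|\nabla u|^2-g^2\}=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma. \tag{1.2}$$

The data $f>0$ and $g\ge0$ are of class $C^1$ and $C^2$, respectively.

The study of (1.1) by penalization and Bernstein's method goes back to Evans [1]. Bounds on the second derivatives were obtained by Wiegner [11] and, up to the boundary, by Ishii and Koike [6]. Hynd [5] treats general convex constraints.

The main result of Griesse and Kunisch [3] has two parts. The solutions $u_\gamma$ of (1.2) converge to a solution of (1.1) as $\gamma\to\infty$ ([3], Thm. 3.4). For fixed $\gamma$ and $d\le3$, the semi-smooth Newton method for (1.2) converges locally superlinearly in $H^2(\Omega)$, provided that the active sets of the iterates stay close to that of $u_\gamma$ ([3], Thm. 3.6) or have a uniform cone property ([3], Thm. 3.10). We prove both parts using only linear elliptic theory and Schauder's fixed point theorem.

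For the first part, the arguments in [3, 5] need two Bernstein estimates for the nonlinear equation: one for the gradient and a longer one, with a cut-off function, for the penalty term. We instead truncate the penalty term at a level $M$. Existence is then immediate. Wherever the truncation acts, the equation is simply $\Delta u=M-f$, and for large $M$ this prevents $|\nabla u|^2-g^2$ from attaining its maximum there. So the truncation never acts. This gives existence and a global bound, uniform in $\gamma$, in one step. The ingredients are classical: the interior computation is Bernstein's, and the boundary computation is familiar from the theory of $P$-functions [9]. The simplification comes from applying them to a Poisson equation.

For the second part, we bound the characteristic function of the active set by $1$. The linearized operators are then uniformly invertible by the usual compactness argument (cf. [2], Lem. 9.17), and both hypotheses on the active sets become unnecessary. The Newton remainder is computed exactly and estimated through the norm gap of [4, 10]. The closest results without hypotheses on active sets concern policy iteration, see Smears and Süli [8] and Ito, Reisinger and Zhang [7]. They also rest on uniform invertibility. They assume compact control sets, which excludes the quadratic growth in (1.2), and they use set-valued derivatives and measurable selections, which are not needed here.

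Two points in the wording of [3], Theorem 3.4, require care. Uniqueness for (1.1) can fail if $g$ has zeros, and we take the convergence of second derivatives in the weak sense, which is what is proved there. See Remark 2.4. The one-dimensional variant in [3], which uses a different penalty term, is not considered.

Section 2.1 deals with the regularization and Section 2.2 with the Newton method. The standard facts about $S=(-\Delta)^{-1}$ and Schauder's theorem are stated in the Appendix.

We use the maximum principle in two forms.

**(M1)** If $y\in H_0^1(\Omega)$ satisfies $-\Delta y\le c|\nabla y|$ in the sense of distributions, for some constant $c$, then $y\le0$. This is [2], Theorem 8.1, for the operator $\Delta+b\cdot\nabla$, where $b=c\nabla y/|\nabla y|$, and $b=0$ where $\nabla y=0$.

**(M2)** A continuous function $y\in W^{2,1}_{\rm loc}(\Omega)$ with $\Delta y>0$ a.e. near $x_0\in\Omega$ has no local maximum at $x_0$. Indeed, its means over small spheres about $x_0$ increase strictly with the radius.

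**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $|E|$ for Lebesgue measure, $t^+=\max\{0,t\}$, and

$$w(v)=|\nabla v|^2-g^2.$$

The outer unit normal on $\Gamma$ is $\nu$, and $\kappa=\operatorname{div}_\Gamma\nu$ is the sum of the principal curvatures. A *solution of* (1.1) is required to lie in $W^{1,\infty}(\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$ for some $p>d$, and hence in $C(\overline\Omega)\cap C^1(\Omega)$.

## 2. Analysis of the multi-dimensional case

The following hypotheses, which are those of [3], are in force throughout.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and smooth. The data satisfy $0<f\in C^1(\overline\Omega)$ and $0\le g\in C^2(\overline\Omega)$.*

### 2.1. Regularization

Put $F=\|f\|_\infty$, and let $c_0$ be such that $\|\nabla Sh\|_\infty\le c_0\|h\|_\infty$ for all $h\in L^\infty(\Omega)$. Fix $M$ so large that

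$$M>F+c_0F\max_\Gamma|\kappa|+\|\nabla g\|_\infty, \tag{2.1}$$

$$\frac{(M-F)^2}{d}>c_0M\|\nabla f\|_\infty+\frac12\|\Delta(g^2)\|_\infty. \tag{2.2}$$

This choice does not involve $\gamma$.

**Proposition 2.2** (existence, uniform bound and comparison). *For every $\gamma\ge0$, problem (1.2) has a unique solution $u_\gamma\in W^{1,\infty}(\Omega)\cap H_0^1(\Omega)$. It belongs to $W^{3,q}(\Omega)$ for all $q<\infty$, and*

$$0\le f+\Delta u_\gamma=\gamma\,w(u_\gamma)^+\le M\quad\text{in }\overline\Omega. \tag{2.3}$$

*Moreover, $v\le u_\gamma$ for every $v\in W^{1,\infty}(\Omega)\cap H_0^1(\Omega)$ with $-\Delta v+\gamma w(v)^+\le f$.*

*Proof. The truncated problem.* Since $S:C(\overline\Omega)\to C^1(\overline\Omega)$ is compact, the map

$$\lambda\mapsto\min\{M,\ \gamma\,w(S(f-\lambda))^+\}$$

sends $\{\lambda\in C(\overline\Omega):0\le\lambda\le M\}$ continuously into a compact subset of itself. By Schauder's theorem it has a fixed point $\lambda$. Set $u=S(f-\lambda)$ and $w=w(u)$. For all $q<\infty$ we have $u\in W^{2,q}(\Omega)$, hence $\lambda\in W^{1,q}(\Omega)$, hence $u\in W^{3,q}(\Omega)$. In particular, $u\in C^2(\overline\Omega)$. Furthermore,

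$$|\nabla u|\le c_0M,\qquad 0\le u\le Sf. \tag{2.4}$$

The first bound holds because $|f-\lambda|\le M$. The other two follow from (M1), applied to $-u$ and to $u-Sf$, because $\Delta u\le\lambda\le\gamma|\nabla u|^2\le\gamma c_0M|\nabla u|$ and $-\Delta u\le f$.

*The truncation does not act.* Let $x_0$ be a maximum point of $w$ in $\overline\Omega$, and suppose that $\gamma w(x_0)>M$. Then

$$\Delta u=M-f\quad\text{near }x_0.$$

(1) If $x_0\in\Omega$, we use $|D^2u|^2\ge(\Delta u)^2/d$, (2.4) and (2.2) to find, a.e. near $x_0$,

$$\tfrac12\Delta w=|D^2u|^2-\nabla u\cdot\nabla f-\tfrac12\Delta(g^2)\ \ge\ \frac{(M-F)^2}{d}-c_0M\|\nabla f\|_\infty-\tfrac12\|\Delta(g^2)\|_\infty>0.$$

This contradicts (M2).

(2) If $x_0\in\Gamma$, let $P=|\nabla u(x_0)|$. Then $P>g(x_0)\ge0$. From $0\le u\le Sf$ we get $\nabla u(x_0)=-P\nu$ and $P\le|\nabla Sf(x_0)|\le c_0F$. As $u$ vanishes on $\Gamma$, we have $\Delta u=u_{\nu\nu}+\kappa u_\nu$ there. Thus at $x_0$, by (2.1),

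$$\tfrac12w_\nu=u_\nu u_{\nu\nu}-gg_\nu=-P(M-f+\kappa P)-gg_\nu\le-P\big(M-F-c_0F|\kappa|-|\nabla g|\big)<0.$$

So $w$ increases along the inner normal, which is again a contradiction.

Therefore $\gamma w\le M$ everywhere, and $\lambda=\gamma w^+$. Hence $u_\gamma=u$ satisfies (1.2) and (2.3).

*Comparison and uniqueness.* Let $u\in W^{1,\infty}(\Omega)\cap H_0^1(\Omega)$ be any solution of (1.2), and let $v$ be as in the statement. Then

$$-\Delta(v-u)\le\gamma|w(v)-w(u)|\le\gamma\|\nabla(v+u)\|_\infty\,|\nabla(v-u)|,$$

and (M1) gives $v\le u$. If $v$ is also a solution, the roles can be exchanged, so $v=u$. $\square$

**Theorem 2.3** (convergence as $\gamma\to\infty$). *Problem (1.1) has a greatest solution $u$. It belongs to $W^{2,p}(\Omega)$ for all $1\le p<\infty$, and as $\gamma\to\infty$,*

$$u_\gamma\to u\ \text{ in }C^1(\overline\Omega),\qquad u_\gamma\rightharpoonup u\ \text{ in }W^{2,p}(\Omega)\ \text{ for all }1\le p<\infty. \tag{2.5}$$

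*If $g>0$ in $\Omega$, then $u$ is the only solution of (1.1).*

*Proof. Convergence.* By (2.3), the family $\{u_\gamma\}$ is bounded in $W^{2,p}(\Omega)$ for each $p<\infty$. Every sequence $\gamma\to\infty$ therefore has a subsequence along which (2.5) holds for some $u$. From $-\Delta u_\gamma\le f$ and $w(u_\gamma)\le M/\gamma$ we obtain $-\Delta u\le f$ and $|\nabla u|\le g$. On each compact subset of the open set $\{x\in\Omega:|\nabla u|<g\}$, the penalty term eventually vanishes, so $-\Delta u=f$ on that set. Thus $u$ solves (1.1).

Any solution $v$ of (1.1) satisfies $-\Delta v\le f$ and $w(v)^+=0$. Proposition 2.2 gives $v\le u_\gamma$, and hence $v\le u$. So $u$ is the greatest solution. In particular, it does not depend on the subsequence, and the whole family converges.

*Uniqueness for $g>0$.* We use the scaling argument of [1]. Let $v\ne u$ be another solution. Since $v\le u$, the function $\theta u-v$ has a positive maximum at some $x_0\in\Omega$ if $\theta<1$ is close to $1$. There $|\nabla v|=\theta|\nabla u|<g$. Near $x_0$ we thus have $-\Delta v=f$ and

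$$\Delta(\theta u-v)\ge(1-\theta)f>0,$$

contrary to (M2). $\square$

**Remark 2.4** (comparison with [3], Thm. 3.4).

(a) In [3] the limit is called the unique solution of (1.1) for all $g\ge0$. This cannot be maintained, for the reason familiar from the eikonal equation. On the unit ball, take $f=d+1$ and $g=|x|^2$. The two functions $v_\pm=\pm\frac13(1-|x|^3)\in C^2(\overline\Omega)$ satisfy

$$|\nabla v_\pm|=g,\qquad-\Delta v_\pm=\pm(d+1)|x|\le f,$$

so both solve (1.1). Theorem 2.3 identifies the limit for every $g\ge0$, and it gives convergence to the unique solution whenever there is only one.

(b) Formula (3.13) of [3] is printed as $\nabla u_\gamma\to\nabla u$ in $W^{1,p}(\Omega')$ and in $C(\Omega')$, for $\Omega'\subset\subset\Omega$. We read the first of these as weak convergence. It is derived there from a $W^{2,p}$ bound and compactness, which give no more, and formula (3.14) asserts only weak convergence of $\Delta u_\gamma$. Norm convergence of the second derivatives is proved neither there nor here. With this reading, (2.5) contains (3.12)–(3.14) of [3], with $\Omega$ in place of $\Omega'$.

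### 2.2. Semi-smooth Newton method

Fix $\gamma\ge0$ and $d/2<p<\infty$, and let

$$X=W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega),\qquad\|y\|_X=\|\Delta y\|_p.$$

This norm is equivalent to that of $W^{2,p}(\Omega)$. The setting of [3] is $d\le3$, $p=2$. Since $p>d/2$, the space $X$ embeds compactly into $W_0^{1,2p}(\Omega)\subset H_0^1(\Omega)$.

For $v\in X$, let $\chi_v$ be the characteristic function of the active set $\{w(v)>0\}=\{|\nabla v|>g\}$, and define

$$L_v:X\to L^p(\Omega),\qquad L_vy=-\Delta y+2\gamma\chi_v\nabla v\cdot\nabla y.$$

In this notation, the inner loop of [3], Algorithm 3.1, reads as follows.

---

**Algorithm 2.1** Semi-smooth Newton method for fixed $\gamma$.

1. Take $u_0\in X$ and $n=0$.
2. Find $\delta u\in X$ with $L_{u_n}\delta u=\Delta u_n-\gamma w(u_n)^++f$.
3. Put $u_{n+1}=u_n+\delta u$, replace $n$ by $n+1$, and return to Step 2.

---

**Lemma 2.5** (uniform invertibility). *There is a constant $K$ such that, for all $v$ in a neighborhood of $u_\gamma$ in $X$, the operator $L_v$ is invertible and $\|y\|_X\le K\|L_vy\|_p$ for all $y\in X$.*

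*Proof.* By Hölder's inequality and the compact embedding, $L_v$ is a compact perturbation of the isomorphism $-\Delta$. By the Fredholm alternative, it suffices to prove the estimate.

If it fails, there are $v_k\to u_\gamma$ in $X$ and $y_k\in X$ with $\|y_k\|_X=1$ and $\|L_{v_k}y_k\|_p\to0$. Along a subsequence, $y_k\rightharpoonup y$ in $X$ and $\nabla y_k\to\nabla y$ in $L^{2p}(\Omega)$. Then

$$|\Delta y_k|\le h_k:=|L_{v_k}y_k|+2\gamma|\nabla v_k||\nabla y_k|,\qquad h_k\to2\gamma|\nabla u_\gamma||\nabla y|\ \text{ in }L^p(\Omega).$$

Passing to the weak limit in $\pm\Delta y_k\le h_k$ gives $|\Delta y|\le2\gamma\|\nabla u_\gamma\|_\infty|\nabla y|$. By (M1), applied to $\pm y$, we get $y=0$. But then $1=\|\Delta y_k\|_p\le\|h_k\|_p\to0$, a contradiction. $\square$

**Theorem 2.6** (superlinear convergence for fixed $\gamma$). *Let $\gamma\ge0$ and $d/2<p<\infty$. If $u_0$ is sufficiently close to $u_\gamma$ in $X$, then Algorithm 2.1 is well defined, $u_n\to u_\gamma$ in $X$, and*

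$$\|u_{n+1}-u_\gamma\|_X=o(\|u_n-u_\gamma\|_X).$$

*In particular, for $d\le3$ the convergence is locally superlinear in $H^2(\Omega)\cap H_0^1(\Omega)$.*

*Proof.* Write $u=u_\gamma$. Let $v$ lie in the neighborhood of Lemma 2.5, let $N(v)$ be the result of one step starting from $v$, and put $e=v-u$. We use $\Delta u+f=\gamma\chi_uw(u)$ and $2\nabla v\cdot\nabla e=w(v)-w(u)+|\nabla e|^2$ to compute

$$\begin{aligned}L_v(N(v)-u)&=\gamma\big(\chi_uw(u)-\chi_vw(v)+2\chi_v\nabla v\cdot\nabla e\big)\\&=\gamma(\chi_u-\chi_v)\,w(u)+\gamma\chi_v|\nabla e|^2.\end{aligned} \tag{2.6}$$

Where $\chi_u\ne\chi_v$, exactly one of $w(u)$ and $w(v)$ is positive. Hence $(\chi_u-\chi_v)w(u)$ vanishes outside

$$E_v=\{0<|w(u)|\le|w(v)-w(u)|\}.$$

On $E_v$ its modulus is at most $|w(v)-w(u)|\le2|\nabla u||\nabla e|+|\nabla e|^2$. Lemma 2.5, (2.6) and Hölder's inequality now give

$$\|N(v)-u\|_X\le2\gamma K\Big(\|\nabla u\|_\infty|E_v|^{1/(2p)}+\|\nabla e\|_{2p}\Big)\|\nabla e\|_{2p}. \tag{2.7}$$

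For every $t>0$,

$$|E_v|\le\big|\{0<|w(u)|\le t\}\big|+t^{-1}\|w(v)-w(u)\|_1.$$

Letting first $v\to u$ in $X$ and then $t\to0$, we see that $|E_v|\to0$. Thus (2.7) shows that

$$\|N(v)-u\|_X=o(\|v-u\|_X)\quad\text{as }v\to u.$$

In particular, $N$ at least halves the distance to $u$ on a small ball about $u$. Iterates starting in that ball are therefore well defined, remain in it, and converge superlinearly. $\square$

## 3. Conclusion and outlook

Under Assumption 2.1, the consistency of the regularization follows from the bound (2.3) and comparison. The superlinear convergence follows from Lemma 2.5 and the identity (2.6). Theorem 2.6 contains Theorems 3.6 and 3.10 of [3], and it also makes the strict complementarity condition ([3], Assumption 3.7) unnecessary. The constant $M$ is independent of $\gamma$, whereas $K$ and the radius of convergence may depend on it. Estimates of this dependence would be useful for choosing the updates of $\gamma$.

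## Appendix

### A – The Dirichlet problem for the Laplacian

**Theorem A.1** ([2], Thm. 9.15, Lem. 9.17 and Thm. 9.19). *Let $\Omega$ be a smooth bounded domain and $1<q<\infty$. Then $-\Delta:W^{2,q}(\Omega)\cap W_0^{1,q}(\Omega)\to L^q(\Omega)$ is an isomorphism, and its inverse $S$ maps $W^{1,q}(\Omega)$ into $W^{3,q}(\Omega)$.*

For $q>d$ the embedding $W^{2,q}(\Omega)\subset C^1(\overline\Omega)$ is compact. Hence $S:L^\infty(\Omega)\to C^1(\overline\Omega)$ is compact, and in particular bounded.

### B – Schauder fixed point theorem

**Theorem B.1** ([2], Cor. 11.2). *A continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is precompact.*

## References

[1] L.C. Evans, A second order elliptic equation with gradient constraint. *Comm. Partial Differ. Equ.* **4** (1979) 555–572.

[2] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edn. Springer, Berlin (1983).

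[3] R. Griesse and K. Kunisch, A semi-smooth Newton method for solving elliptic equations with gradient constraints. *ESAIM: M2AN* **43** (2009) 209–238.

[4] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13** (2002) 865–888.

[5] R. Hynd, Analysis of Hamilton-Jacobi-Bellman equations arising in stochastic singular control. *ESAIM: COCV* **19** (2013) 112–128.

[6] H. Ishii and S. Koike, Boundary regularity and uniqueness for an elliptic equation with gradient constraint. *Comm. Partial Differ. Equ.* **8** (1983) 317–346.

[7] K. Ito, C. Reisinger and Y. Zhang, A neural network based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains. *Found. Comput. Math.* **21** (2021) 331–374; arXiv:1906.02304.

[8] I. Smears and E. Süli, Discontinuous Galerkin finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients. *SIAM J. Numer. Anal.* **52** (2014) 993–1016.

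[9] R. Sperb, *Maximum Principles and Their Applications*. Academic Press, New York (1981).

[10] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.* **13** (2002) 805–841.

[11] M. Wiegner, The $C^{1,1}$-character of solutions of second order elliptic equations with gradient constraint. *Comm. Partial Differ. Equ.* **6** (1981) 361–371.
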